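\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title[Waiting times at abnormal equilibria]{Waiting times for local
controllability at abnormal equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\sc Abstract}\end{center}
\medskip

By a result of Avakov and Magaril-Il'yaev, a system is locally controllable
along a nonsingular process of the first order of abnormality once the second
variation of its multiplier takes a negative value. We show how far this
extends to order $k$ at an equilibrium of an autonomous system with $r$
controls and fixed end-points. Suppose that each multiplier has a negative
direction on an interval of length $\tau$, and let
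$\rho(k)=\lfloor(\sqrt{8k+1}-1)/2\rfloor$. If the multipliers are constant and
the equilibrium is nonsingular, then the system is locally controllable in
time $\min\{r,\rho(k)\}\tau$. This factor cannot be lowered for any $r$
and~$k$. For a singular equilibrium with constant multipliers, time
$\min\{r,2\rho(k)\}\tau$ is enough. For a nonsingular equilibrium with
arbitrary multipliers, time $k\tau$ is enough, and linear growth in $k$ is
unavoidable even with one control.

Bibliography: 16 titles.

\section*{Introduction}

The main result of this paper measures what is lost when Corollary~3 of
Avakov and Magaril-Il'yaev \cite{AM} is carried over to higher orders of
abnormality. That corollary concerns a nonsingular process whose multiplier in
the maximum principle is unique up to a positive factor. It says that one
negative direction of the second variation implies local controllability.
Example~1 of \cite{AM} applies it to the system $\dot x_1=u$,
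$\dot x_2=u^2-x_1^2$, which is locally controllable at the origin in any time
$T>\pi$.

Now suppose that the multipliers span a space of dimension $k$, and that each
of them has its own negative direction on $[0,\tau]$. How much longer than
$\tau$ must one wait for controllability? We study this for an equilibrium of
an autonomous $C^2$ system with $r$ controls, an open control set and fixed
end-points. Let $\rho(k)$ be the largest integer $m$ with $m(m+1)/2\le k$, so
that $\rho(k)\sim\sqrt{2k}$. The answers are as follows.
\begin{itemize}
\item For nonsingular equilibria with constant multipliers, the best factor is
exactly $\min\{r,\rho(k)\}$, for all $r$ and $k$.
\item For singular equilibria with constant multipliers, which the conditions
of \cite{AM} do not reach, the factor $\min\{r,2\rho(k)\}$ is enough. The
bound $r$ is attained by control-affine systems. In particular, with one
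control and constant multipliers there is no delay at any order of abnormality.
\item For nonsingular equilibria whose multipliers satisfy a common scalar
linear differential equation of order $s$ with constant coefficients, the
factor $\min\{k,\,s(\rho(k)-1)+1\}$ is enough. If $s$ is not restricted, the
factor $(k+1)/9$ can fail with one control, for every $k\equiv3\pmod 4$.
\end{itemize}
In the examples behind the lower bounds, points arbitrarily close to the
equilibrium cannot be reached by any control at all. Hence conditions of higher
order cannot improve these bounds.

There are three sections. The first treats an abstract family of quadratic
forms. The second deduces the upper bounds for dynamical systems and closes
with comments on earlier work. The third contains the examples.

\section{Abstract family of quadratic forms}

Let $K$ be a real linear space and $\mathcal P$ a finite-dimensional normed
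space. Let $Q_p$ be a quadratic form on $K$ depending linearly on
$p\in\mathcal P$, and let $Q_p[\cdot,\cdot]$ be its symmetric bilinear form.
Fix a nonempty set $\Lambda\subset\mathcal P\setminus\{0\}$.

{\bf Basic Assumptions}:
\begin{itemize}
\item[1)] $\overline\Lambda=\Lambda\cup\{0\}$ is a closed convex cone.
\item[2)] For each $p\in\Lambda$ there is $q\in K$ with $Q_p(q)<0$.
\end{itemize}
We put
$$
V=\operatorname{span}\Lambda,\quad
V_0=\overline\Lambda\cap(-\overline\Lambda),\quad
k=\dim V,\quad k_0=\dim V_0 .
$$
Note that $\rho(0)=0$.

\begin{definition}\rm
A tuple $(q_1,\ldots,q_m)$ of elements of $K$ is \emph{regular} if
\begin{itemize}
\item[(R1)] $\sum_iQ_p(q_i)$ is zero for $p\in V_0$ and negative for
$p\in\Lambda\setminus V_0$;
\item[(R2)] for each nonzero $p\in V_0$, at least one of the linear
functionals $Q_p[q_i,\cdot]$ is nonzero on $K$.
\end{itemize}
An element $q$ is regular if the tuple $(q)$ is regular.
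\end{definition}

Adding zeros to a regular tuple leaves it regular.

\begin{theorem}\label{T1}
Let the Basic Assumptions hold.

{\rm(a)} There is a regular tuple of length $\rho(k)+\rho(k_0)$.

{\rm(b)} Let $k_0=0$. Let $E$ be an invertible linear operator on
$\mathcal P$ such that the restrictions $E^j|_V$, $j\ge0$, span a space of
dimension at most $s$. Put
$$
N=\min\{k,\ s(\rho(k)-1)+1\},\qquad
\Lambda_N=\{p: E^jp\in\Lambda\ \text{for}\ 0\le j<N\}.
$$
Then there are $\eta_0,\ldots,\eta_{N-1}\in K$ such that
\begin{equation}\label{neg}
\sum_{j=0}^{N-1}Q_{E^jp}(\eta_j)<0\quad\text{for all }p\in\Lambda_N .
\end{equation}
\end{theorem}

The proof rests on two propositions. The first is the rank bound of Barvinok
\cite{Bv} and Pataki \cite{Pa}, whose short proof we recall.

\begin{proposition}\label{P1}
Every functional on $V$ of the form $p\mapsto\sum_{i=1}^mQ_p(q_i)$ has a
representation of this form with $m\le\rho(k)$.
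\end{proposition}

\begin{proof}
Take a representation with the least $m$, and suppose that $m(m+1)/2>k$. Then
there is a nonzero symmetric $m\times m$ matrix $S$ with
$\sum_{i,j}S_{ij}Q_p[q_i,q_j]=0$ for all $p\in V$. Divide $S$ by its eigenvalue
of largest modulus. Then $I-S$ is positive semidefinite and singular, so
$I-S=RR^{\top}$ for a matrix $R$ with $m-1$ columns. The $m-1$ elements
$\sum_iR_{ij}q_i$ represent the same functional, a contradiction.
\end{proof}

\begin{proposition}\label{P2}
Let $W$ be a finite-dimensional space of symmetric bilinear forms on $K$. Let
$t(W)$ be the least number of vectors such that only the zero form in $W$ has
all of them in its kernel. Then $t(W)\le\rho(\dim W)$.
\end{proposition}

\begin{proof}
We use induction on $\dim W$; the case $W=\{0\}$ is trivial. For $a\in K$ put
$Wa=\{\beta[a,\cdot]:\beta\in W\}$. Choose $a$ so that $d=\dim Wa$ is maximal
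and $\beta[a,a]\ne0$ for some $\beta\in W$. Both conditions can be met at once:
on a line through a point satisfying the first and a point satisfying the
second, each of them fails only finitely often. Put
$W_1=\{\beta\in W:\beta[a,\cdot]=0\}$, so that $\dim W=d+\dim W_1$.

Let $\beta\in W_1$ and $b\in K$. Then $\beta[b,\cdot]\in Wa$. Indeed, suppose
not, and let $\beta_1[a,\cdot],\ldots,\beta_d[a,\cdot]$ be a basis of $Wa$.
For small $\varepsilon\ne0$ the $d+1$ functionals
$$
\beta_i[a+\varepsilon b,\cdot],\qquad
\varepsilon^{-1}\beta[a+\varepsilon b,\cdot]=\beta[b,\cdot]
$$
would be independent, contrary to the maximality of $d$.

Also $\beta[b,a]=0$. Thus all the functionals $\beta[b,\cdot]$ lie in the
$(d-1)$-dimensional space $M=\{\ell\in Wa:\ell(a)=0\}$. Choose $d-1$ vectors
on which no nonzero element of $M$ vanishes simultaneously. By symmetry, a form
in $W_1$ having them in its kernel is zero. Hence $t_1=t(W_1)\le d-1$, and by
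induction
$$
\dim W\ge(t_1+1)+\frac{t_1(t_1+1)}2=\frac{(t_1+1)(t_1+2)}2 .
$$
It remains to note that $t(W)\le t_1+1$.
\end{proof}

We shall also use two theorems of convex geometry.

\emph{Tverberg's theorem} \cite{Tv}: any $s(m-1)+1$ points, not necessarily
distinct, of an affine space of dimension at most $s-1$ can be divided into
$m$ groups whose convex hulls have a common point.

\emph{B\'ar\'any's theorem} \cite{Ba}: if a vector of a $k$-dimensional space
lies in the convex conic hull of each of $k$ sets, then it is a nonnegative
combination of $k$ vectors, one from each set.

\begin{proof}[\bf Proof of Theorem \ref{T1}]
(a) Let $\mathcal C\subset V^*$ be the convex cone of the functionals from
Proposition~\ref{P1}. Let $\mathcal D$ be the cone of the functionals that are
nonpositive on $\Lambda$; they all vanish on $V_0$. We have
$\mathcal C-\mathcal D=V^*$. Otherwise some nonzero $p\in V$ would be
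nonnegative on this convex cone. Then $p\in\Lambda$ by the bipolar theorem,
and $Q_p\ge0$, contrary to assumption~2).

By 2), the map $p\mapsto Q_p$ is injective on $V_0$. So Proposition~\ref{P2}
gives a tuple of length $\rho(k_0)$ satisfying (R2). Let $a\in\mathcal C$ be
its functional. The image of $\overline\Lambda$ in $V/V_0$ is closed and
contains no line, so there is $d\in\mathcal D$ that is negative on
$\Lambda\setminus V_0$. Write $d-a=c-d'$ with $c\in\mathcal C$ and
$d'\in\mathcal D$. Represent $c$ by $\rho(k)$ elements and append them to the
tuple. The new tuple has the functional $a+c=d+d'$, so it is regular.

(b) We may assume that $\Lambda_N\ne\emptyset$. Put $m=\rho(k)$ and let
$(q_1,\ldots,q_m)$ be regular. Since $k_0=0$, the sum $\sum_iQ_p(q_i)$ is
negative on all of $\Lambda$.

First let $N=s(m-1)+1$. Fix $p^0\in\Lambda_N$. On the span of the operators
$E^j|_V$ consider the linear functional $\ell(F)=-\sum_iQ_{Fp^0}(q_i)$. It is
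positive at $E^j|_V$ for $j<N$. Apply Tverberg's theorem to the $N$ points
$E^j|_V/\ell(E^j|_V)$ of the hyperplane $\ell=1$. We obtain a partition
$J_1,\ldots,J_m$ of $\{0,\ldots,N-1\}$ and numbers $\alpha_j\ge0$ such that
$$
F=\sum_{j\in J_i}\alpha_jE^j|_V
$$
does not depend on $i$, and $\ell(F)=1$. The cone $\overline\Lambda$ contains
no line, so $Fp\in\Lambda$ for all $p\in\Lambda_N$. Put
$\eta_j=\sqrt{\alpha_j}\,q_i$ for $j\in J_i$. The sum in \eqref{neg} then
equals $\sum_iQ_{Fp}(q_i)$, which is negative.

Now let $N=k$. Let $C\subset V^*$ be the cone of the functionals that are
nonnegative on $\Lambda_N$. For $0\le j<k$ let $S_j$ consist of $C$ and of all
the functionals $p\mapsto Q_{E^jp}(q)$, $q\in K$. The functional
$a_j(p)=\sum_iQ_{E^jp}(q_i)$ is negative on $\Lambda_N$, and the unit vectors
of $\Lambda_N$ form a compact set. Hence $a_0-ta_j\in C$ for large $t$, and so
$a_0$ lies in the convex conic hull of every $S_j$. By B\'ar\'any's theorem,
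$a_0=\sum_jb_j$ with $b_j\in S_j$. Put $\eta_j=0$ if $b_j\in C$, and otherwise
let $\eta_j$ be an element defining $b_j$. The sum in \eqref{neg} is then at
most $a_0(p)<0$.
\end{proof}

\section{Application to control dynamical systems}

Let $U\subset\R^r$ be open with $0\in U$, and let
$\varphi\colon\R^n\times U\to\R^n$ be of class $C^2$ with $\varphi(0,0)=0$.
We consider the system
\begin{equation}\label{sys}
\dot x=\varphi(x,u),\quad u(t)\in U,\qquad x(0)=x(T)=0,
\end{equation}
with essentially bounded controls, and its process $(x,u)=(0,0)$. The
following notions are those of \cite{AM}, written out for this process.

\begin{definition}\rm
System \eqref{sys} is \emph{locally controllable on} $[0,T]$ if, for every
$\varepsilon>0$ and all sufficiently small $y=(y',y'')\in\R^n\times\R^n$, the
differential equation has a trajectory $x_y$ with $x_y(0)=y'$, $x_y(T)=y''$
and $\|x_y\|_C<\varepsilon$.
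\end{definition}

Put $A=\varphi_x(0,0)$ and $B=\varphi_u(0,0)$, and let $\varphi''$ be the
second derivative at $(0,0)$. Let $\mathcal P$ be the space of row solutions
of $\dot p=-pA$ on $\R$. The set of \emph{multipliers} is
$$
\Lambda(T)=\{p\in\mathcal P\setminus\{0\}:\ p(t)\varphi(0,u)\le0
\ \text{ for all }u\in U,\ t\in[0,T]\}.
$$
Every multiplier satisfies $p(t)B=0$. The space $K(T)$ of \emph{directions}
consists of the pairs $q=(h,v)$ with $v\in L_\infty$, $\dot h=Ah+Bv$ and
$h(0)=h(T)=0$. The second variation is
$$
Q_p(q)=-\int_0^Tp(t)\,\varphi''[q(t),q(t)]\,dt .
$$

Fix $\tau>0$ with $\Lambda(\tau)\ne\emptyset$, and define $k$ and $k_0$ as in
Section~1 for $\Lambda=\Lambda(\tau)$. The number $k$ is the \emph{order of
abnormality}, and the equilibrium is \emph{nonsingular} if $k_0=0$. Let $s$ be
the least order of a scalar linear homogeneous differential equation with
constant real coefficients that is satisfied by all $p\in\Lambda(\tau)$. Our
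hypothesis is that of \cite[Corollary~3]{AM}, imposed on each multiplier
separately:
\begin{equation}\tag{J}\label{J}
\text{for each }p\in\Lambda(\tau)\text{ there is }q\in K(\tau)
\text{ with }Q_p(q)<0 .
\end{equation}

\begin{theorem}\label{T2}
Assume \eqref{J}. System \eqref{sys} is locally controllable on $[0,T]$ in
each of the following cases:

{\rm(a)} all multipliers in $\Lambda(\tau)$ are constant, and
$$T\ge\min\{r,\ \rho(k)+\rho(k_0)\}\,\tau;$$

{\rm(b)} the equilibrium is nonsingular, and
$$T\ge\min\{k,\ s(\rho(k)-1)+1\}\,\tau.$$

In both cases the trajectories can be chosen so that
$\|x_y\|_C\le c|y|^{1/2}$ for some constant $c$.
\end{theorem}

The multipliers are constant for every system $\dot z=f(z,u)$,
$\dot y=L(z,u)$ in which the first equation has a controllable linearization.
Indeed, the $y$-component of $\dot p$ is zero. Its $z$-component therefore
solves the adjoint equation of that linearization and annihilates $f_u(0,0)$,
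so it is zero too.

We need two more propositions. In the first, regularity refers to $K(T)$ and
$\Lambda(T)$; if $\Lambda(T)$ is empty, every direction counts as regular.

\begin{proposition}\label{P3}
If $K(T)$ contains a regular direction $q$, then system \eqref{sys} is locally
controllable on $[0,T]$, with $\|x_y\|_C\le c|y|^{1/2}$.
\end{proposition}

\begin{proof}
Put
$$
G(t)=e^{(T-t)A},\quad \mathcal Lw=\int_0^TG(t)Bw(t)\,dt,\quad
b(q)=\frac12\int_0^TG(t)\varphi''[q,q]\,dt .
$$
Let $\mathcal N$ be the convex cone generated by the range of $\mathcal L$ and
the vectors $G(t)\varphi(0,u)$, where $0<t<T$ and $u\in U$. Since
$p(t)=p(T)G(t)$, the map $p\mapsto p(T)$ identifies $\Lambda(T)\cup\{0\}$ with
the polar cone of $\mathcal N$. It identifies $V_0$ with the annihilator of
$\mathcal N$. Also $Q_p(q)=-2p(T)b(q)$.

Thus (R1) says that $-b(q)$ lies in the relative interior of $\mathcal N$.
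Consequently
$$
-b(q)=\mathcal L\overline w+\sum_i\overline\alpha_in_i,\qquad
n_i=G(t_i)\varphi(0,u_i),\quad\overline\alpha_i>0,
$$
where the finitely many $n_i$, together with the range of $\mathcal L$, span
$\operatorname{span}\mathcal N$. Condition (R2) says that
$b'(q)K(T)+\operatorname{span}\mathcal N=\R^n$. Hence there is an affine map
$\theta\mapsto(q_\theta,w_\theta,\alpha(\theta))$ on $\R^n$, with
$q_\theta=(h_\theta,v_\theta)\in K(T)$ and $w_\theta\in L_\infty$, that equals
$(q,\overline w,\overline\alpha)$ at zero and satisfies
$$
\Psi(\theta):=b(q_\theta)+\mathcal Lw_\theta+\sum_i\alpha_i(\theta)n_i
=\theta+O(|\theta|^2).
$$
Fix $\sigma>0$ so that $\alpha_i(\theta)>0$ and
$|\Psi(\theta)-\theta|\le\sigma/3$ for $|\theta|\le\sigma$.

Take the control $\varepsilon v_\theta+\varepsilon^2w_\theta$ and replace it by
$u_i$ on an interval of length $\varepsilon^2\alpha_i(\theta)$ starting at
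$t_i$. Intervals with equal $t_i$ are placed one after another. Let $x$ be the
trajectory with $x(0)=y'$, where $|y'|\le\varepsilon^2$. Gronwall's inequality
gives $x=\varepsilon h_\theta+O(\varepsilon^2)$. The variation of constants
formula and Taylor's formula then give
$$
x(T)=e^{TA}y'+\varepsilon^2\Psi(\theta)+o(\varepsilon^2),
$$
uniformly in $y'$ and $|\theta|\le\sigma$. Moreover, $x(T)$ is continuous in
$\theta$.

For small $y\ne0$ put $\varepsilon^2=C|y|$, where the constant $C\ge1$ ensures
that $|y''-e^{TA}y'|\le\sigma\varepsilon^2/3$. The map
$\theta\mapsto\theta-\varepsilon^{-2}(x(T)-y'')$ sends the ball
$|\theta|\le\sigma$ into itself. By Brouwer's theorem it has a fixed point.
There $x(T)=y''$, and $\|x\|_C=O(\varepsilon)$.
\end{proof}

\begin{proposition}\label{P4}
If \eqref{J} holds and the multipliers are constant, then $K(\tau)$ contains a
regular tuple of length $r$.
\end{proposition}

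\begin{proof}
Divide $[0,\tau]$ into $2^d$ cells of length $\delta$. Let
$K_d\subset K(\tau)$ consist of the directions whose control $v$ is constant
on each cell and zero on the first and last cells. Such directions are
supported in $[\delta,\tau-\delta]$. The step functions involved are dense in
$L_2$, and $h(\tau)=0$ is a finite system of $L_2$-continuous linear equations
in $v$. Hence the increasing union of the spaces $K_d$ is $L_2$-dense in
$K(\tau)$. The unit multipliers form a compact set, so for some $d$ each
multiplier has a negative direction in $K_d$. Theorem~\ref{T1}(a), applied to
$K_d$, gives a regular tuple of some length $m$. We may assume that $m>r$.

Extend all directions by zero to $\R$, take the integral defining $Q_p$ over
$\R$, and put $(Sq)(t)=q(t+\delta)$. For a basis $(e_a)$ of $K_d$ define
$$
\Gamma_p(q)=\sum_a\sum_{j\in\mathbb Z}Q_p[q,S^je_a]^2 ;
$$
only finitely many terms are nonzero. As $p\in V$ is constant, the quadratic
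forms $Q_p$, $\Gamma_p$ and $\|v\|_{L_2}^2$ are invariant under $S$.

Consider all $m$-tuples in $K_d$ over which each of these forms, for every
$p\in V$, has the same sum as over our regular tuple. They form a compact set.
Choose one, $(q_1,\ldots,q_m)$, that minimizes
\begin{equation}\label{delay}
\sum_i\int t\,|v_i(t)|^2\,dt .
\end{equation}
An orthogonal $m\times m$ transformation of the tuple preserves the sum of any
quadratic form over it. The values of the $v_i$ on the second cell form an
$r\times m$ matrix. After such a transformation we may therefore assume that
$v_i=0$ on this cell for $i>r$. For these $i$ we have $Sq_i\in K_d$, and
replacing $q_i$ by $Sq_i$ lowers \eqref{delay} by $\delta\|v_i\|_{L_2}^2$.
Hence $q_i=0$ for $i>r$.

The tuple $(q_1,\ldots,q_r)$ satisfies (R1). To check (R2), let
$0\ne p\in V_0$. The sum of $\Gamma_p$ over the original tuple was positive,
so $Q_p[q_i,S^je_a]\ne0$ for some $i\le r$, $j$ and $a$. The states of $S^je_a$
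lie in the reachable subspace of the pair $(A,B)$. Every point of this subspace
can be reached from zero, and steered to zero, in time $\delta$. So some
$q'\in K(\tau)$ coincides with $S^je_a$ on $[\delta,\tau-\delta]$, and
$Q_p[q_i,q']\ne0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
Put $(Ep)(t)=p(t+\tau)$. Given $\eta_0,\ldots,\eta_{N-1}\in K(\tau)$ and
$T\ge N\tau$, let $q(t)=\eta_j(t-j\tau)$ on $[j\tau,(j+1)\tau]$ and $q(t)=0$
for $t>N\tau$. Then $q\in K(T)$ and
\begin{equation}\label{cat}
Q_p(q)=\sum_jQ_{E^jp}(\eta_j).
\end{equation}

In case (a) we have $\Lambda(T)=\Lambda(\tau)$, and $Ep=p$ on $V$. By
Theorem~\ref{T1}(a) and Proposition~\ref{P4} there is a regular tuple
$(\eta_j)$ of length $N=\min\{r,\rho(k)+\rho(k_0)\}$. The direction $q$
satisfies (R1) by \eqref{cat}. It satisfies (R2) because it can be tested
against directions supported in a single interval $[j\tau,(j+1)\tau]$.

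In case (b), let $f_0,\ldots,f_{s-1}$ be the standard fundamental solutions of
the scalar equation of order $s$. For $p\in V$ we have
$p(t+\sigma)=\sum_{a<s}f_a(\sigma)p^{(a)}(t)$. Hence the operators $E^j|_V$
span a space of dimension at most $s$. Take $N$ and $\eta_j$ from
Theorem~\ref{T1}(b). Since $\Lambda(T)\subset\Lambda_N$, relations \eqref{neg}
and \eqref{cat} show that $Q_p(q)<0$ on $\Lambda(T)$. Thus $q$ is regular.

In both cases Proposition~\ref{P3} completes the proof.
\end{proof}

For quadratic systems with one control the theorem gives a complete criterion,
whatever the dimension of the uncontrollable part of the linearization.

\begin{corollary}
Consider the system $\dot z=A_0z+B_0u$, $\dot y=L(z,u)$, where $u\in\R$, the
pair $(A_0,B_0)$ is controllable, and the components of $L$ are quadratic
forms. It is locally controllable on $[0,T]$ if and only if, for every nonzero
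row $\lambda$, the first equation has a solution with $z(0)=z(T)=0$ and
$\int_0^T\lambda L(z,u)\,dt<0$.
\end{corollary}

\begin{proof}
Every multiplier has the form $p=(0,-\lambda)$, and
$Q_p=2\int\lambda L\,dt$. Sufficiency follows from Theorem~\ref{T2}(a) with
$\tau=T$, or from Proposition~\ref{P3} if there are no multipliers. If the
condition fails for some $\lambda$, then $\lambda y(T)\ge0$ on all
trajectories from the origin with $z(T)=0$.
\end{proof}

\vskip12pt

We end this section with comments on earlier work.

For nonsingular equilibria, Proposition~\ref{P3} is a special case of
\cite[Theorem~3]{AM}. That theorem never applies to a singular process,
because $Q_{-p}=-Q_p$. The proof given above combines needle variations with
the known method of regular zeros; see \cite{Av} and \cite[Chapter~20]{AS}.
No novelty is claimed for it.

The standard test at higher corank is the index theorem
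\cite[Theorem~20.3]{AS}. It asks each covector annihilating the range of the
linearization for as many negative directions as the corank. The recent
conjugate point condition of \cite{AMo} rests on the same theorem. Each further
interval of length $\tau$ supplies one negative direction, so this route leads
to a factor equal to the corank, which is at least $k$. The bound $k$ in
Theorem~\ref{T2}(b) is of this familiar size. The factor~$1$ for nonsingular
equilibria with $k\le2$ corresponds to Yuan's lemma \cite{Yu}.

Placing variations one after another is an old device. Megretski and Treil
\cite{MT} used shifts to convexify the joint range of time-invariant quadratic
forms on an infinite interval. Cerpa and Cr\'epeau \cite{CC} used successive
intervals to control the Korteweg--de Vries equation in large time. Systems
with quadratic drift were studied by Brockett \cite{Br}. The contribution of
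the present paper is the length of the finite interval that is needed,
together with the lower bounds of Section~3.

Several algebraic ideas are borrowed. The perturbation step in
Proposition~\ref{P2} is standard for locally linearly dependent operators
\cite{BS}. The reduction in Proposition~\ref{P4} is a form of the matrix
Fej\'er--Riesz theorem \cite{Ro}, with the minimum-delay choice of factor known
in signal processing. The use of Tverberg's theorem follows the construction
of quantum codes by Knill, Laflamme and Viola \cite{KLV}.

\section{Sharpness of the waiting time. Examples}

In this section $U=\R^r$ throughout.

\begin{theorem}\label{T3}
{\rm(a)} For any $r,k\ge1$ there is a real-analytic system \eqref{sys} with
$r$ controls and the following properties. The equilibrium is nonsingular of
order $k$, the multipliers are constant, and \eqref{J} holds for every
$\tau>\pi$. The system is locally controllable on $[0,T]$ if and only if
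$T>\min\{r,\rho(k)\}\pi$.

{\rm(b)} For any $r\ge1$ there is a control-affine quadratic system with $r$
controls, constant multipliers and $k=k_0=r(r+1)/2$, for which \eqref{J} holds
for every $\tau>\pi$. It is locally controllable on $[0,T]$ if and only if
$T>r\pi$.

{\rm(c)} For any $k\equiv3\pmod4$ there are $\tau>0$ and a quadratic system
with one control whose equilibrium is nonsingular of order $k$ on $[0,\tau]$
and satisfies \eqref{J}. It is not locally controllable on $[0,T]$ for any
$T\le(k+1)\tau/9$.
\end{theorem}

Letting $\tau\downarrow\pi$ in (a), we see that the factor in
Theorem~\ref{T2}(a) is the best possible for nonsingular equilibria. The first
example proves (a) and (b), and the second proves (c).

\medskip
{\bf Example 1}. Put $m=\min\{r,\rho(k)\}$ and $l=k-m(m+1)/2\ge0$. Only the
first $m$ controls will enter the equations; we denote their vector by $u$.
The states are $z\in\R^m$, a symmetric $m\times m$ matrix $Y$, and
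$w\in\R^l$:
\begin{equation}\label{ex1}
\dot z=u,\qquad\dot Y=uu^{\top}-zz^{\top},\qquad
\dot w_j=\frac{u_1^3}{(1+u_1^2)^j},\quad1\le j\le l .
\end{equation}
For $k=1$ this is Example~1 of \cite{AM}. The variables $w_j$ serve only to
raise the order of abnormality to $k$.

Here $A=0$, so the multipliers are constant. Their $z$-component is zero. Write
the other components as $(-P,-c)$, with $P$ symmetric. The maximum condition
reads
$$
u^{\top}Pu+\sum_jc_j\frac{u_1^3}{(1+u_1^2)^j}\ge0\quad\text{for all }u .
$$
Small values of $u$ show that $P$ is positive semidefinite. If $P=0$, then the
remaining sum is odd and nonnegative, so it vanishes and $c=0$. Thus
$\operatorname{tr}P>0$ for every multiplier, and the equilibrium is
nonsingular. Each fraction is at most $u_1^2$ in modulus, so the condition
holds whenever $P-\bigl(\sum_j|c_j|\bigr)I$ is positive definite. Hence the
order of abnormality is $k$.

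On the direction with $z$-component $e\,\eta(t)$, where $e\in\R^m$ and
$\eta(0)=\eta(\tau)=0$, the second variation is
\begin{equation}\label{wir}
Q_p=2\,e^{\top}Pe\int_0^\tau(\dot\eta^2-\eta^2)\,dt .
\end{equation}
Choose $e$ with $e^{\top}Pe>0$ and $\eta=\sin(\pi t/\tau)$. This proves
\eqref{J} for $\tau>\pi$. By Theorem~\ref{T2}(a), the system is locally
controllable for $T>m\pi$.

Now let $T\le m\pi$, and take any trajectory from the origin with $z(T)=0$.
There is a unit vector $e\in\R^m$ such that $\eta=e^{\top}z$ is orthogonal to
the $m-1$ functions $\sin(j\pi t/T)$, $1\le j<m$. The sine expansion of $\eta$
gives
$$
e^{\top}Y(T)e=\int_0^T(\dot\eta^2-\eta^2)\,dt
\ge\Bigl(\frac{m^2\pi^2}{T^2}-1\Bigr)\int_0^T\eta^2\,dt\ge0 .
$$
So no point with $z=0$ and $Y=-\varepsilon I$, $\varepsilon>0$, is reachable.
This proves~(a).

For (b), take $z,\xi,u\in\R^r$ and
$$
\dot z=\xi,\qquad\dot\xi=u,\qquad\dot Y=\xi\xi^{\top}-zz^{\top}.
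$$
The multipliers are the constants $(0,0,-P)$, where $P$ is any nonzero
symmetric matrix. Formula \eqref{wir} holds for $\eta\in C_c^\infty(0,\tau)$,
and for $\tau>\pi$ its integral takes both signs. Choosing $e$ with
$e^{\top}Pe\ne0$, we obtain \eqref{J}. Theorem~\ref{T2}(a) gives
controllability for $T>r\pi$. For $T\le r\pi$ the obstruction above applies
without change.

\medskip
{\bf Example 2}. Let $k=4l-1$, and put
$$
\tau=3.15,\qquad\Theta=\frac{7l}5=\frac{(k+1)\tau}9,\qquad
\nu_j=\frac{2\pi j}\Theta,\quad|j|<l .
$$
The control $u$ and the state $y$ are real, and the states $z$ and $w_j$ are
complex:
\begin{equation}\label{ex2}
\dot z=i\omega z+u,\qquad\dot y=u^2-2|z|^2,\qquad
\dot w_j=i(2\omega+\nu_j)w_j+z^2+\delta u^2 .
\end{equation}
We first choose $\delta>0$ small and then $\omega$ large.

\emph{The obstruction.} We use the Bohr--Favard inequality in $L_1$
\cite[Chapter~7]{DL}. It states that if $f$ is absolutely continuous and
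$\Theta$-periodic, and its Fourier coefficients of orders $|j|<l$ vanish, then
$$
\|f\|_1\le\frac{\Theta}{4l}\,\|\dot f\|_1 .
$$
In our case $\Theta/(4l)=0.35$.

Let $T\le\Theta$, and take a trajectory from the origin with $z(T)=0$ and all
$w_j(T)=0$. Put $\zeta=e^{-i\omega t}z$, so that $|\dot\zeta|=|u|$. Extend
$\zeta$ and $u$ by zero to $[0,\Theta]$. Then $f=\zeta^2$ extends to an
absolutely continuous periodic function, and the conditions $w_j(T)=0$ read
$$
\int_0^\Theta e^{-i\nu_jt}\bigl(f+\delta e^{-2i\omega t}u^2\bigr)\,dt=0,
\qquad|j|<l .
$$
Thus the Fourier coefficients of $f$ of orders $|j|<l$ are at most
$\delta\|u\|_2^2/\Theta$ in modulus. Subtract these harmonics from $f$ and
apply the inequality. Since $\|\dot f\|_1\le2\|\zeta\|_2\|u\|_2$, we get
$$
\|\zeta\|_2^2\le0.7\,\|\zeta\|_2\|u\|_2+C\delta\|u\|_2^2
\le\tfrac12\|\zeta\|_2^2+(0.245+C\delta)\|u\|_2^2,
$$
where $C$ depends only on $l$. Fix $\delta$ with $C\delta\le0.005$. Then
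$y(T)=\|u\|_2^2-2\|\zeta\|_2^2\ge0$. So for every $\omega$ the system is not
locally controllable on $[0,T]$.

\emph{The multipliers.} The condition $p(t)B=0$ forces the $z$-component of a
multiplier to vanish. Hence a multiplier acts on the state as
$$
-ay-\re\sum_jb_je^{-i(2\omega+\nu_j)t}w_j,\qquad a\in\R,\quad b_j\in\mathbb C.
$$
Put $b(t)=\sum_jb_je^{-i\nu_jt}$ and $\|b\|=\max_{[0,\tau]}|b|$. The maximum
condition is
\begin{equation}\label{mc}
a+\delta\re\bigl(b(t)e^{-2i\omega t}\bigr)\ge0,\qquad0\le t\le\tau .
\end{equation}
It holds whenever $a\ge\delta\|b\|$. So the order of abnormality is
$1+2(2l-1)=k$.

The functions $b$ form a finite-dimensional space, so
$\|\dot b\|\le C_1\|b\|$ with $C_1$ depending only on $l$. Let $|b|$ attain its
maximum at $t_*$. For large $\omega$ there is $t\in[0,\tau]$ with
$|t-t_*|\le\pi/\omega$ and $b(t_*)e^{-2i\omega t}=-\|b\|$. At this point
\eqref{mc} gives
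\begin{equation}\label{ab}
a\ge\delta\|b\|(1-C_1\pi/\omega)\ge\delta\|b\|/2 .
\end{equation}
Hence $a>0$ for every multiplier, and the equilibrium is nonsingular.

\emph{Condition \eqref{J}.} A direction is given by a solution of
$\dot z=i\omega z+v$ with $z(0)=z(\tau)=0$; its other components are zero.
On it
$$
\tfrac12Q_p=\int_0^\tau\Bigl(a(v^2-2|z|^2)
+\re\bigl(b(t)e^{-2i\omega t}(z^2+\delta v^2)\bigr)\Bigr)dt .
$$
Since $\tau>\pi$, there is a real $\eta\in C_c^\infty(0,\tau)$ with
$\int(\dot\eta^2-\eta^2)\,dt<0$. Put $\theta_1=0$, $\theta_2=\pi/2$ and
$\xi_j=\omega^{-1}\eta\sin(\omega t+\theta_j)$. The formulas
\begin{align*}
z_j&=\dot\xi_j+i\omega\xi_j=\eta\,e^{i(\omega t+\theta_j)}+O(1/\omega),\\
v_j&=\ddot\xi_j+\omega^2\xi_j=2\dot\eta\cos(\omega t+\theta_j)+O(1/\omega)
\end{align*}
define two directions $q_1$ and $q_2$. Up to uniform errors $O(1/\omega)$,
$$
z_1^2+z_2^2=0,\qquad|z_1|^2+|z_2|^2=2\eta^2,\qquad v_1^2+v_2^2=4\dot\eta^2 .
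$$
Integration by parts gives
$\int be^{-2i\omega t}\dot\eta^2\,dt=O(\|b\|/\omega)$. Using \eqref{ab}, we
obtain, uniformly over all multipliers,
$$
Q_p(q_1)+Q_p(q_2)=a\Bigl(8\int_0^\tau(\dot\eta^2-\eta^2)\,dt
+O(1/\omega)\Bigr).
$$
For large $\omega$ this is negative, so one of the two directions is negative
for $p$. This proves \eqref{J} and completes the proof of Theorem~\ref{T3}.

\medskip
Three quantities are not determined exactly here. For singular equilibria with
constant multipliers and any number of controls, the best factor at
$k=m(m+1)/2$ lies between $m$ and $2m$. For nonsingular equilibria with
arbitrary multipliers and $k\equiv3\pmod4$, it lies between $(k+1)/9$ and $k$.
Finally, we do not know whether the dependence on $s$ in Theorem~\ref{T2}(b) is
the best possible.

\end{document}
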